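\documentclass[reqno]{amsart}
\usepackage{mathtools,amssymb}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\ux{{\underline{x}}}
\def\uy{{\underline{y}}}
\def\uZ{{\underline{\theta}}}
\def\cC{{\mathcal C}}
\def\cE{{\mathcal E}}
\def\cI{{\mathcal I}}
\def\cK{{\mathcal K}}
\def\cL{{\mathcal L}}
\def\cP{{\mathcal P}}
\def\cU{{\mathcal U}}
\def\vol{{\rm vol}}
\def\1{{\bf 1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Zero loss by gradient descent in underparametrized DL]
{On convergence of the gradient descent flow to zero loss global $\cL^2$ minimizers in underparametrized Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

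\begin{abstract}
We prove that the gradient descent flow finds exact zero loss minimizers of the $\cL^2$ cost in ReLU Deep Learning (DL) networks whose size does not depend on the number $N$ of training inputs. The inputs are sampled from finitely many disjoint smooth clusters of arbitrary shape, in dimension at least $100$, and the reference output is affine on each cluster. The hidden layers start from Gaussian weights of the standard variance, the output layer starts from zero, and all layers are trained. With high probability, and for all large $N$, the weights and biases converge to a zero loss minimizer, at which a positive fraction of the last hidden layer is switched off exactly. The main ingredient is a quantitative {\L}ojasiewicz inequality that is uniform in $N$. For arbitrary training inputs in disjoint compact clusters, in any dimension, we show that the limiting cost is exponentially small in the number of parameters.
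\end{abstract}

\maketitle

\section{Introduction and Main Results}

We study whether gradient descent can find zero loss minimizers in Deep Learning (DL) networks with far fewer parameters than training data. Chen and Mu\~noz Ewald constructed such minimizers explicitly for ReLU networks and suitably clustered data \cite{CE2,CE4}. In \cite{CE}, they argued that zero loss in an underparametrized network requires structured data, and pointed out that convergence of the cost does not imply convergence of the weights and biases; see also \cite{Ch,CM}. This leaves open whether clustering suffices for the ordinary gradient descent flow, started at random, to converge to a zero loss minimizer. We prove that it does, for clusters of arbitrary smooth shape, and for regression as well as classification.

Let $\Omega_1,\dots,\Omega_P\subset\R^M$ be pairwise disjoint compact sets, called {\em clusters}, with union $\Omega$. The reference outputs are given by a map $y:\Omega\to\R^Q$ that is {\em affine on each cluster}. Classification is the case where $y$ is constant on each cluster. The training inputs are $x_1,\dots,x_N\in\Omega$, and $\mu:=\frac1N\sum_j\delta_{x_j}$ is their empirical distribution.

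The network has $L\geq2$ hidden layers. With $x^{(0)}=x$, $M_0=M$, and $\sigma(t)=\max\{0,t\}$ acting component-wise, it is given by
\begin{equation}
x^{(\ell)}=\sigma(W_\ell x^{(\ell-1)}+b_\ell)\in\R^{M_\ell}\,,\qquad
f_\uZ(x)=W_{L+1}x^{(L)}+b_{L+1}\in\R^Q\,,
\end{equation}
where $\uZ\in\R^K$ collects all weights and biases. We use the widths
\begin{equation}\label{eq-widths}
M_\ell=A^{\ell-1}n\quad(1\leq\ell<L)\,,\qquad M_L=m\geq A^{L-1}n\,,
\end{equation}
where $A\in\N$ is a constant and $n$ is large. The $\cL^2$ cost is
\begin{equation}
\cC[\uZ]=\frac1{2N}\sum_{j=1}^N|f_\uZ(x_j)-y(x_j)|^2\,.
\end{equation}
Zero loss amounts to $QN$ equations for $K$ unknowns, and we are interested in the case where $K$ is fixed and $N$ is arbitrarily large.

\subsection{Comparison model}
The main difficulty is already present for a single neuron $a\,\sigma(t-x)$ with reference output $0$, and inputs distributed uniformly on $[0,1]$. For $0<t<1$, its kink cuts a cap of depth $t$ off the data, and the cost is $\cC=a^2t^3/6$. The flow can reduce the cost by shrinking $a$, or by moving the kink out of the data. Accordingly, for $a\neq0$,
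\begin{equation}\label{eq-toy}
|\nabla\cC|\geq\frac{2\,\cC}{\min\{|a|,t\}}\geq\cC^{4/5}\,.
\end{equation}
The exponent is sharp along $a=t$. Thus, the inequality $|\nabla\cC|^2\geq c\,\cC$, which underlies the overparametrized theory, fails. However, the exponent in \eqref{eq-toy} is less than $1$, and this suffices for orbits to have finite length. We will reduce the full network to this model, with constants that are uniform in $N$.

\subsection{Gradient descent flow}
The initial point $\uZ_0$ is random. For $\ell\leq L$, all entries of $W_\ell$ and $b_\ell$ are independent, and
\begin{equation}\label{eq-init}
(W_\ell)_{ik}\sim{\mathcal N}(0,2/M_{\ell-1})\,,\qquad (b_\ell)_i\sim{\mathcal N}(0,1)\,,\qquad W_{L+1}=0\,,\quad b_{L+1}=0\,.
\end{equation}
The variance of the hidden weights is the customary one from \cite{HZRS}. An {\em orbit} is a locally absolutely continuous solution of
\begin{equation}\label{eq-flow}
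\partial_s\uZ(s)\in-\partial\cC[\uZ(s)]\quad\text{for a.e. }s\geq0\,,\qquad\uZ(0)=\uZ_0\,,
\end{equation}
where $\partial\cC$ is the Clarke subdifferential. All layers are trained at the same rate, and there is no regularization. Since $\cC$ is locally Lipschitz and semialgebraic, every orbit satisfies
\begin{equation}\label{eq-energy}
\partial_s\cC[\uZ(s)]=-|\partial_s\uZ(s)|^2\quad\text{for a.e. }s\,,
\end{equation}
by \cite[Lemma 5.2 and Theorem 5.8]{DDKL}. Orbits exist locally because $\partial\cC$ is upper semicontinuous with compact convex values, and globally by \eqref{eq-energy}. They need not be unique, and our results hold for all of them.

\subsection{Dynamics in the underparametrized case}
Let $\ux[\uZ]=(f_\uZ(x_j))_j$ and $\uy=(y(x_j))_j$ in $\R^{QN}$. It is shown in \cite{CE} that at a stationary point $\uZ_*$ of a differentiable network,
\begin{equation}\label{eq-proj}
\cC[\uZ_*]=\frac1{2N}\big|\cP^\perp[\uZ_*](\ux[\uZ_*]-\uy)\big|^2\,,
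\end{equation}
where $\cP^\perp$ projects onto the null space of the neural tangent kernel \cite{JGH}, and has rank at least $QN-K$. Our first step is to show that for clustered data, the residual $\ux[\uZ]-\uy$ has no component in this null space on a whole ball around $\uZ_0$. The harder step is to keep the orbit in that ball for all time, without a lower bound on the nonzero spectrum of the kernel.

Throughout, $A$ is the integer from Proposition \ref{prp-rep} below, which depends only on the clusters and on $L$. An event holds {\em with high probability} if its probability under \eqref{eq-init} tends to $1$ as $n\to\infty$, uniformly in $m$.

\subsubsection{Arbitrary training inputs}
The first step alone gives the following.

\begin{theorem}\label{thm-general}
There are $c,C>0$, depending only on the clusters, $y$ and $L$, such that with high probability the following holds. For every $N$, all $x_1,\dots,x_N\in\Omega$, every orbit, and all $s>0$,
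\begin{equation}
\cC[\uZ(s)]\leq C\max\Big\{\frac1{ms}\,,\,e^{-cm/n}\Big\}\,.
\end{equation}
\end{theorem}

For fixed $n$, we have $K=O(m)$. Hence, $O(\log(1/\eta))$ parameters suffice for the flow to reach cost $\eta$, regardless of $N$.

\subsubsection{Regularly distributed training inputs}
To obtain zero loss exactly, we assume that the training inputs fill out the clusters. We write $B(x,t)$ for the closed ball of radius $t$ around $x$.

\begin{definition}
Let $0<\kappa\leq1$. The training inputs are {\em $\kappa$-regular} if
\begin{align}
\mu(B(x,t))&\geq\kappa\,t^M&&\text{for all }x\in\Omega\,,\ N^{-1/(2M)}\leq t\leq1\,,\label{eq-R1}\\
\mu(\Sigma)&\leq\kappa^{-1}(t+N^{-2/3})&&\text{for all }t>0\text{ and all slabs }\Sigma\text{ of width }t\,.\label{eq-R2}
\end{align}
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm-main}
Let $M\geq100$ and $m=n^4$, and assume that each cluster is the closure of a bounded connected open set with $C^2$ boundary. For every $\kappa\in(0,1]$, there is $\alpha>0$, independent of $n$, such that with high probability the following holds for all $N\geq n^\alpha$, all $\kappa$-regular training inputs, and all orbits of \eqref{eq-flow}.
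\begin{enumerate}
\item[(i)] The orbit has length at most $n^{-2}\log n$, and converges to a point $\uZ_*$ with $\cC[\uZ_*]=0$. Moreover,
\begin{equation}\label{eq-rate}
\cC[\uZ(s)]\leq n^\alpha\,s^{-\frac{M+2}{M+1}}\qquad\text{for all }s>0\,.
\end{equation}
\item[(ii)] At $\uZ_*$, a neuron of the last hidden layer has zero outgoing weights whenever its preactivation takes both a positive and a negative value on the training inputs of one cluster. At least $cm$ columns of $W_{L+1}$ vanish, with $c>0$ independent of $n$ and $N$.
\item[(iii)] The limit satisfies $\sup_{x\in\Omega}|f_{\uZ_*}(x)-y(x)|\leq N^{-1/(2M)}$.
\end{enumerate}
\end{theorem}

Thus, once $n$ is chosen to give the desired probability, a single network with $K=O(n^5)$ parameters and a single initial point serve all large $N$.

\begin{remark}
Let the $x_j$ be independent, with a common law $\mu_\infty$ whose density is bounded above and below on $\Omega$. The relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL} imply that with probability at least $1-1/N$,
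\[
\tfrac12\mu_\infty(\Sigma)-C_M\tfrac{\log N}N\leq\mu(\Sigma)\leq2\mu_\infty(\Sigma)+C_M\tfrac{\log N}N
\]
for all balls and slabs $\Sigma$. Hence, for the clusters of Theorem \ref{thm-main} and large $N$, such samples are $\kappa$-regular with that probability, for some $\kappa=\kappa(\mu_\infty)$.
\end{remark}

\begin{remark}
The minimizers in (i) remain bounded as $N\to\infty$. Any result with this property yields, by compactness, a network that equals $y$ on all of $\Omega$. Therefore, clusters with different constant outputs may not touch, and if there are two such clusters, $\sigma$ cannot be replaced by an analytic function.

The condition $L\geq2$ is also necessary. Take a ball surrounded by a spherical shell, with different constant outputs. A network with one hidden layer is an affine map plus a sum $\sum_kc_k|l_k(x)|$, with $c_k\neq0$ and distinct hyperplanes $\{l_k=0\}$. If it is constant on the shell, none of these hyperplanes meets the interior of the shell. It is then affine, and hence constant, on the convex hull of the shell.
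\end{remark}

\begin{remark}
The assumption $M\geq100$ is used in the union bounds of Section \ref{sec-geom}. It is not optimized, and we do not know whether Theorem \ref{thm-main} holds in low dimensions. The values of $A$ and $n$ required by the proof depend on the geometry of the clusters, and may be very large. We do not treat discrete time steps.
\end{remark}

\subsubsection{Comparison with constructive minimizers and earlier convergence results}
The minimizers in \cite{CE2,CE4} use successive layers to collapse the clusters to points, which requires small or sequentially separable clusters. In \cite{Ch}, this collapse is obtained from an effective flow for cumulative parameters, with weights adapted to the activation and suitably positioned initial data. Theorem \ref{thm-main} needs wider layers, but applies to the unmodified flow from a random initial point.

For the $\cL^2$ cost, the standard global convergence theorems, such as \cite{AZLS,BAM,Ng}, rely on a positive definite tangent kernel, which forces $K\geq QN$. For the logistic cost, much smaller widths suffice on separable data \cite{CCZG,JT}, and fixed widths suffice once the cost is small \cite{CLB}. There, only inequalities have to be satisfied, and the infimum of the cost is not attained. Lazy training of underparametrized models is treated in \cite{COB}, for smooth models with a Jacobian of locally constant rank, and an output scale tending to infinity. Our orbits are also short. However, the scale is fixed independently of $N$, kinks can cross training inputs, and the rank can change.

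Convergence to zero population cost at finite width is known for some special targets. These include constants in deep networks \cite{HJPRS}, a single neuron with Gaussian inputs \cite{XD}, and univariate piecewise linear functions, with one hidden layer and the best of many initializations \cite{JR}. Qualitative {\L}ojasiewicz inequalities give convergence of non-divergent orbits to critical points \cite{EJRW}, but do not determine the limiting cost. To our knowledge, the cited literature contains no analogue of Theorem \ref{thm-main}.

Three ideas in the proof are borrowed. The comparison with a reference output layer in Section \ref{sec-general} is familiar from convex optimization, and is used for networks in \cite{JT}. The change of variables in Lemma \ref{lem-ext} is that of Minty \cite{Mi}. Reading off weights from isolated kinks, as in Lemma \ref{lem-dec}, is used for parameter identification in \cite{RK}.

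\section{Proof of Theorem \ref{thm-general}}\label{sec-general}

\subsection{Notations}
Let $B$ be a closed ball containing the $1$-neighborhood of $\Omega$. Constants $c,C>0$ may depend on the clusters, $y$, $L$ and $\kappa$, but never on $n$, $m$ or $N$, and $n$ is always assumed large. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm. We define
\[
h_\ell:=\big(\sqrt{2/M_\ell}\;x^{(\ell)},\,1\big)\in\R^{M_\ell+1}\,,\qquad
G_\ell:=\big[\sqrt{M_{\ell-1}/2}\;W_\ell\,,\ b_\ell\big]\,,
\]
so that $x^{(\ell)}=\sigma(G_\ell h_{\ell-1})$. A hidden neuron $\nu$ in the layer $\ell(\nu)$ corresponds to a row $g_\nu$ of $G_{\ell(\nu)}$, and has the preactivation $z_\nu(x)=g_\nu\cdot h_{\ell(\nu)-1}(x)$. A superscript $0$ means evaluation at $\uZ_0$. The $G^0_\ell$ are independent standard Gaussian matrices. Neurons in the layer $L$ are also denoted by $i$, and $a_i\in\R^Q$ is the corresponding column of $W_{L+1}$.

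For functions on $\Omega$, we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\|\cdot\|_1$ for the norm of $L^1(\mu)$. The residual is $r:=f_\uZ-y$, so that $\cC=\frac12\|r\|^2$.

Let $\xi\in\partial\cC[\uZ]$, and let $\xi_{\rm out}$ be its component in the output layer. Then,
\begin{equation}\label{eq-xi-out}
\xi_{\rm out}\cdot(W,b)=\langle r,Wx^{(L)}+b\rangle\qquad\text{for all }(W,b)\,.
\end{equation}
If $e_{i,u}\in\R^K$ is the direction that changes only the row $g_i$, with velocity $u$, then
\begin{equation}\label{eq-xi-hid}
\xi\cdot e_{i,u}=\langle r,\,a_i\,\sigma'_i\,(u\cdot h_{L-1})\rangle\,,
\end{equation}
for some $\sigma_i'$ with values in $[0,1]$, equal to $1$ where $z_i>0$ and to $0$ where $z_i<0$. Indeed, both formulas hold for the gradient at almost every $\uZ$, and are preserved under limits and convex combinations.

\subsection{Neurons that separate the clusters}

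\begin{lemma}\label{lem-rows}
For $p\in(0,1)$, there are $A_0,c_0>0$ with the following property. If $G$ is a standard Gaussian $d_1\times d_0$ matrix with $d_1\geq A_0d_0$, then with probability at least $1-2e^{-p^2d_1/4}$, we have $\|G\|\leq3\sqrt{d_1}$, and every submatrix $G_I$ consisting of at least $pd_1$ rows satisfies $|G_Iu|\geq c_0\sqrt{d_1}\,|u|$ for all $u$.
\end{lemma}

\begin{proof}
The norm bound fails with probability at most $e^{-d_1/2}$, by Gaussian concentration \cite{Ve}. For a fixed unit vector $u$, a row $g$ satisfies $|g\cdot u|\leq p/8$ with probability at most $p/10$. By Hoeffding's inequality, at most $pd_1/2$ rows do so, except with probability $e^{-0.32p^2d_1}$. In that case, $|G_Iu|\geq\frac p8\sqrt{pd_1/2}=:2c_0\sqrt{d_1}$ for all $I$ in question. We conclude by a union bound over a $(c_0/3)$-net of the unit sphere with at most $(1+6/c_0)^{d_0}$ points.
\end{proof}

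\begin{proposition}\label{prp-rep}
There are $A\in\N$ and $c>0$ such that with high probability, $\|G_\ell^0\|\leq3\sqrt{M_\ell}$ for all $\ell$, and the following holds on the ball $|\uZ-\uZ_0|\leq\rho:=cn^{-1/2}$.
\begin{enumerate}
\item[(a)] On $B$, we have $|h_\ell|\leq C$ and $|z_\nu-z_\nu^0|\leq C(\sqrt n+|g_\nu^0|)\,|\uZ-\uZ_0|$.
\item[(b)] For every $\tau\in\{\pm1\}^P$, some neuron $\nu$ in the layer $L$ satisfies $\tau_qz_\nu\geq1$ on $\Omega_q$ for all $q$.
\item[(c)] There are matrices $E_\ell$, $1\leq\ell<L$, and $F_q$, $1\leq q\leq P$, smooth in $\uZ$, with
\begin{equation}\label{eq-EF}
h_{\ell-1}=E_\ell h_\ell\ \text{ on }B\,,\qquad\1_{\Omega_q}h_{L-1}=F_q\,x^{(L)}\ \text{ on }\Omega\,,
\end{equation}
and $\|E_\ell\|+\|\partial_\uZ E_\ell\|\leq C$, $\|F_q\|+\|\partial_\uZ F_q\|\leq Cm^{-1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first work at $\uZ_0$, and expose the layers in order. Until $A$ is chosen, all constants are independent of it. If $\|G_k^0\|\leq3\sqrt{M_k}$ for $k<\ell$, then $h^0_{\ell-1}$ is bounded by $C$ and $C$-Lipschitz on $B$. Dudley's inequality \cite{Ve} then gives a constant $T$ with $\EE\sup_B|g\cdot h^0_{\ell-1}|\leq T/2$ for a standard Gaussian vector $g$. By Markov's inequality, the symmetric set
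\[
\cK_\ell:=\big\{g\,:\,\sup_B|g\cdot h^0_{\ell-1}|\leq T\,,\ |g|\leq2\sqrt{M_{\ell-1}+1}\,\big\}
\]
has Gaussian measure at least $1/4$. Hence, for every $u$,
\begin{equation}\label{eq-shift}
\PP(g\in u+\cK_\ell)=e^{-|u|^2/2}\,\EE\big[\1_{\cK_\ell}(g)\cosh(u\cdot g)\big]\geq\tfrac14e^{-|u|^2/2}\,.
\end{equation}

For $\ell<L$, let $I_\ell$ be the set of neurons with $g_\nu^0\in(0,\dots,0,T+2)+\cK_\ell$. They satisfy $z^0_\nu\geq2$ on $B$. By \eqref{eq-shift}, $|I_\ell|\geq p_1M_\ell$ with high probability, for a constant $p_1>0$. If $A\geq2A_0(p_1)$, Lemma \ref{lem-rows} shows that the Moore--Penrose inverse $G_{\ell,I_\ell}^+$ is a left inverse of norm at most $CM_\ell^{-1/2}$. We set
\[
E_\ell h:=\sqrt{M_\ell/2}\;G_{\ell,I_\ell}^+\,(h_\nu)_{\nu\in I_\ell}\,.
\]
As $\sigma$ acts as the identity on these neurons, $h_{\ell-1}=E_\ell h_\ell$ on $B$, and $\|E_\ell\|\leq C$.

Fix $\tau$. Finite sums $\sum_kc_k\sigma(\gamma_k\cdot h_0)$ are dense in $C(B)$, \cite{LLPS}. Choose one whose product with $\tau_q$ is at least $2$ on $\Omega_q$, for all $q$. With high probability, at least $cn$ rows of $G_1^0$ lie in a small fixed neighborhood of each $\gamma_k$. Replacing $\sigma(\gamma_k\cdot h_0)$ by the average over these neurons gives a vector $u$ with $|u|\leq C$ and $\tau_q\,u\cdot h_1^0\geq1$ on $\Omega_q$. Put $u_\tau:=(E_2\cdots E_{L-1})^Tu$, so that $u_\tau\cdot h_{L-1}^0=u\cdot h_1^0$.

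Let $I_{L,\tau}$ be the set of neurons in the layer $L$ with $g^0_\nu\in(T+2)u_\tau+\cK_L$. They satisfy $\tau_qz_\nu^0\geq2$ on $\Omega_q$. By \eqref{eq-shift}, $|I_{L,\tau}|\geq p_2m$ with high probability, for a constant $p_2>0$. We now fix $A\geq2\max\{A_0(p_1),A_0(p_2)\}$. If $\tau$ has its only positive entry at $q$, we set
\[
F_q\,x^{(L)}:=G_{L,I_{L,\tau}}^+\,(x^{(L)}_\nu)_{\nu\in I_{L,\tau}}\,.
\]
These neurons are linear on $\Omega_q$ and vanish on the other clusters, which gives \eqref{eq-EF}.

Finally, let $d:=|\uZ-\uZ_0|\leq1$. Then, $|G_\ell-G_\ell^0|\leq\sqrt{M_{\ell-1}}\,d$, and
\begin{equation}\label{eq-pert}
|h_\ell-h_\ell^0|\leq\sqrt{2/M_\ell}\,\big(|G_\ell-G_\ell^0|\,|h_{\ell-1}|+\|G_\ell^0\|\,|h_{\ell-1}-h_{\ell-1}^0|\big)\leq Cd
\end{equation}
by induction. This implies (a). The selected neurons have $|g_\nu^0|\leq C\sqrt n$. Hence, for $d\leq cn^{-1/2}$, their preactivations change by at most $1$, and the smallest singular values of the selected submatrices drop by at most a factor $2$. Thus, (b) and \eqref{eq-EF} hold, with the same index sets and the same formulas for $E_\ell$ and $F_q$. The bounds on the derivatives follow from $\|dG^+\|\leq2\|G^+\|^2\|dG\|$, which holds for matrices of full column rank.
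\end{proof}

\subsection{Length of the orbit}
On $\Omega_q$, we have $y=Y_qh_0$ for a fixed matrix $Y_q$. By \eqref{eq-EF}, for $|\uZ-\uZ_0|\leq\rho$,
\[
y=U[\uZ]\,x^{(L)}\ \text{ on }\Omega\,,\qquad U[\uZ]:=\sum_qY_qE_1\cdots E_{L-1}F_q\,,
\]
with $|U|+\|\partial_\uZ U\|\leq Cm^{-1/2}$. Let $V:=(W_{L+1}-U[\uZ],\,b_{L+1})$. Then, \eqref{eq-xi-out} gives
\begin{equation}\label{eq-euler}
\xi_{\rm out}\cdot V=\|r\|^2=2\,\cC\qquad\text{for all }\xi\in\partial\cC[\uZ]\,.
\end{equation}
In particular, every stationary point in this ball has zero loss.

\begin{proof}[Proof of Theorem \ref{thm-general}]
Write $\cC(s):=\cC[\uZ(s)]$, and let $\lambda(s):=\int_0^s|\partial_s\uZ|$ be the length of the orbit. As long as $\lambda(s)\leq\rho$, \eqref{eq-euler} yields
\[
\tfrac12\partial_s|V|^2\leq-2\,\cC+Cm^{-1/2}\,|V|\,|\partial_s\uZ|\,.
\]
Since $|V(0)|\leq Cm^{-1/2}$ and $\rho\leq1$, we first obtain $|V|\leq Cm^{-1/2}$, and then $\int_0^s\cC\leq C/m$. By monotonicity, $\cC(s)\leq C/(ms)$. Moreover, if $\cC(s)>0$, then \eqref{eq-energy} and the Cauchy--Schwarz inequality give
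\begin{equation}\label{eq-length}
\lambda(s)^2\leq\int_0^s\cC\;\int_0^s\frac{|\partial_s\uZ|^2}{\cC}\leq\frac Cm\log\frac{\cC(0)}{\cC(s)}\,.
\end{equation}
If $\lambda$ reaches $\rho$, then from that time on, $\cC(s)\leq\cC(0)e^{-m\rho^2/C}$. As $\cC(0)\leq C$ and $\rho^2=c^2/n$, the theorem follows.
\end{proof}

\section{Geometry of the kinks}\label{sec-geom}

The bound \eqref{eq-length} diverges as $\cC(s)\to0$, but only logarithmically. It will therefore suffice to prove an inequality like \eqref{eq-toy} with a constant that is polynomial in $n$. In this section, we show that each kink $\{z_\nu=0\}$ meeting a cluster either has a piece that can be isolated, or only cuts off a cap, and that different caps are disjoint. Nothing here depends on the training inputs.

From now on, the assumptions of Theorem \ref{thm-main} are in force. In particular, there are at most $2m=2n^4$ hidden neurons. We write $a\lesssim b$ if $a\leq(\log n)^Cb$, and use the scales
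\[
t_0:=n^{-1/6}\,,\quad\epsilon:=t_0^2\,,\quad\phi:=n^{-4/9}\,,\quad\zeta:=n^{-6/5}\,,\quad\delta:=n^{-2}\log n\,.
\]
Let $\cU:=\{|\uZ-\uZ_0|\leq\delta\}$. With high probability, $|g_\nu^0|\leq C\sqrt n$ for all $\nu$, so that
\begin{equation}\label{eq-close}
\sup_B|z_\nu-z_\nu^0|\lesssim n^{-3/2}\qquad\text{for all }\nu\text{ and all }\uZ\in\cU\,.
\end{equation}

\subsection{Activation patterns}
A {\em pattern} $S$ assigns a value $S_\nu\in\{0,1\}$ to every neuron with $\ell(\nu)<L$. Replacing $\sigma$ at $\nu$ by multiplication with $S_\nu$ turns $z_\nu$ and $h_\ell$, $\ell<L$, into affine functions $z_\nu^S$ and $h_\ell^S$ of $x$. Let $v_\nu^S\in\R^M$ be the gradient of $z_\nu^S$, and $J_\ell^S$ the Jacobi matrix of $h_\ell^S$, both at $\uZ_0$.

We call $S$ {\em admissible at $x\in B$} if $S_\nu=\1_{z_\nu^0(x)>0}$ whenever $|z_\nu^0(x)|>\zeta$, and {\em admissible} if this holds for some $x\in B$. We write $v_\nu(x):=v_\nu^S$ for the pattern $S_{\nu'}=\1_{z^0_{\nu'}(x)>0}$.

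\begin{lemma}\label{lem-pat}
There are events $\cE_0\supset\cE_1\supset\dots\supset\cE_L$ of high probability, where $\cE_\ell$ depends only on the first $\ell$ layers, such that for every $\nu$ with $\ell(\nu)=\ell$:
\begin{enumerate}
\item[(a)] On $\cE_{\ell-1}$, we have $x=Eh^0_{\ell-1}(x)$ on $B$, for a matrix $E$ with $\|E\|\leq C$. Moreover, conditionally on the preceding layers, $v_\nu^S$ is a centered Gaussian vector with covariance between $c$ and $C$, for every admissible $S$.
\item[(b)] On $\cE_\ell$, we have $n^{-7/5}\leq|v_\nu^S|\leq\log n$ for all admissible $S$. If $t\in\{1/n,2t_0\}$, and $S,S'$ are admissible at points at distance at most $t$, then $|v_\nu^S-v_\nu^{S'}|\lesssim\sqrt t$.
\end{enumerate}
On $\cE_L$, there are at most $C\zeta^{-M}$ admissible patterns.
\end{lemma}

\begin{proof}
Let $\cE_0$ be the sure event. We include in $\cE_\ell$ the events from Proposition \ref{prp-rep} and \eqref{eq-close} that concern the first $\ell$ layers. Then, $\|J_k^S\|\leq C$. An admissible pattern equals $1$ on $I_k$, so that $E_kJ_k^S=J_{k-1}^S$. Hence, the singular values of $J^S_{\ell-1}$ lie between $c$ and $C$. Since $v_\nu^S=(J^S_{\ell-1})^Tg_\nu^0$, this and \eqref{eq-EF} prove (a).

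Assume inductively that the admissible patterns have at most $C\zeta^{-M}$ restrictions to the layers below $\ell$, and that $|J_{\ell-1}^S-J_{\ell-1}^{S'}|\lesssim\sqrt t$ for $S,S'$ as in (b). This is trivial for $\ell=1$. These restrictions are determined by the layers below $\ell$. The upper bounds in (b) thus follow from Gaussian tail bounds of size $e^{-c\log^2n}$ and a union bound over polynomially many events. The lower bound fails with probability at most $Cm\zeta^{-M}n^{-7M/5}=Cn^{4-M/5}$. In particular, $z^0_\nu$ is $(\log n)$-Lipschitz on $B$.

To continue the induction when $\ell<L$, fix a $\zeta$-net of $B$ with at most $C\zeta^{-M}$ points. Conditionally on the preceding layers and on $W_\ell$, the events $|z_\nu^0(x)|\leq u$ in the layer $\ell$ are independent and have probability at most $u$, because of the biases. Consequently, with high probability, at every net point:
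\begin{itemize}
\item at most $7M$ neurons of this layer satisfy $|z_\nu^0|\leq2\zeta\log n$, since the failure probability is $\lesssim\zeta^{-M}(n\zeta)^{7M}=n^{-M/5}$;
\item the number of its neurons with $|z_\nu^0|\leq3t\log n$ is $\lesssim nt$, for both values of $t$, by the Chernoff bound.
\end{itemize}
By the first property, a pattern admissible at $x$ is determined by the nearest net point, up to $7M$ entries per layer. This gives the count. By the second, $S$ and $S'$ differ in $\lesssim nt$ entries of the layer $\ell$. Therefore,
\[
|J_\ell^S-J_\ell^{S'}|^2\leq\frac2{M_\ell}\sum_{\ell(\nu)=\ell}\Big(|v_\nu^S-v_\nu^{S'}|^2+\1_{S_\nu\neq S'_\nu}\log^2n\Big)\lesssim t\,.\qedhere
\]
\end{proof}

Let $\uZ\in\cU$. By \eqref{eq-close}, its activation pattern at $x\in B$ is admissible at $x$. The recursion \eqref{eq-pert}, applied to Jacobi matrices with a fixed pattern, gives
\begin{equation}\label{eq-gradclose}
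|\nabla z_\nu^S-v_\nu^S|\lesssim n^{-3/2}\,.
\end{equation}
The function $z_\nu$ is continuous, and agrees at each point with one of the affine functions $z_\nu^S$, with $S$ admissible at that point. Hence, on $\cE_{\ell(\nu)}$, it is $(2\log n)$-Lipschitz on $B$, and for $x\in B$ and $t\in\{1/n,2t_0\}$,
\begin{equation}\label{eq-lin}
|z_\nu(x')-z_\nu(x'')-v_\nu(x)\cdot(x'-x'')|\lesssim\sqrt t\,|x'-x''|\,,\qquad x',x''\in B(x,t)\cap B\,.
\end{equation}

\subsection{Location of the caps}
Let $X_\nu$ be the set where $z_\nu^0$ is nearly extremal on a cluster,
\[
X_\nu:=\bigcup_{q,\pm}\Big\{x\in\Omega_q\,:\,\pm z_\nu^0(x)\geq\max_{\Omega_q}(\pm z_\nu^0)-2\epsilon\Big\}\,,
\]
and let $X_\nu^+$ be its closed $t_0$-neighborhood.

\begin{lemma}\label{lem-ext}
For every $x\in B$, conditionally on the rows of all other neurons in the first $\ell(\nu)$ layers,
\begin{equation}\label{eq-point}
\PP\big(\{x\in X_\nu^+\}\cap\cE_{\ell(\nu)}\big)\lesssim n^{-33/4}\,.
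\end{equation}
With high probability, the sets $X_\nu$ are pairwise disjoint.
\end{lemma}

\begin{proof}
We may assume that $x$ lies within $t_0$ of a cluster $\Omega_q$, which is then unique. Let $d$ be the signed distance to $\partial\Omega_q$, which is $C^2$ near $\partial\Omega_q$. Put $e:=\nabla d(x)$ if $|d(x)|\leq3t_0$, and let $e$ be any unit vector otherwise. If $x'\in\Omega_q\cap B(x,t_0)$, $u\perp e$ and $|u|=t_0$, then $x'+u$ lies within $Ct_0^2$ of $\Omega_q$. This follows from a Taylor expansion of $d$ in the first case, and is trivial in the second.

If such an $x'$ belongs to $X_\nu$, then for one of the signs and all such $u$,
\[
\pm\big(z_\nu^0(x'+u)-z_\nu^0(x')\big)\leq2\epsilon+Ct_0^2\log n\,.
\]
By \eqref{eq-lin}, the projection of $v_\nu(x)$ onto $e^\perp$ then has norm $\lesssim\sqrt{t_0}$. By Lemma \ref{lem-pat}(a), this has probability $\lesssim n^{-(M-1)/12}\leq n^{-33/4}$, which proves \eqref{eq-point}.

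Next, we claim that
\begin{equation}\label{eq-vol}
\EE\big[\vol(X_\nu^+)\,\1_{\cE_{\ell(\nu)-1}}\big]\leq Ct_0^M\,.
\end{equation}
It suffices to treat one cluster and the sign $+$. Condition on the preceding layers, take $E$ from Lemma \ref{lem-pat}(a), and fix a constant $c_1>0$ with $c_1\|E\|\leq1$. We can realize $g_\nu^0=g'+c_1E^Tw$, where $w$ is standard Gaussian in $\R^M$, and $g'$ is an independent centered Gaussian vector with covariance $\1-c_1^2E^TE$. Then,
\[
z_\nu^0(x)=g'\cdot h^0_{\ell(\nu)-1}(x)+c_1\,w\cdot x\,.
\]
Condition also on $g'$, and denote the near-maximal set and its neighborhood by $X(w)$ and $X^+(w)$. For $x'\in X(w)$ and $\bar x'\in X(\bar w)$, adding the two defining inequalities gives $c_1(w-\bar w)\cdot(x'-\bar x')\geq-4\epsilon$. Hence, if $x\in X^+(w)$, $\bar x\in X^+(\bar w)$ and $x+w=\bar x+\bar w$, then
\[
|x-\bar x|^2\leq2t_0|x-\bar x|+4t_0^2/c_1\,.
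\]
Thus, for each $u\in\R^M$, the set $\{x:x\in X^+(u-x)\}$ has diameter at most $Ct_0$. With $\varphi$ the density of $w$, the substitution $u=x+w$ yields
\[
\int\!\!\int\1_{x\in X^+(w)}\,\varphi(w)\,dx\,dw\leq Ct_0^M\int\sup_{x\in B}\varphi(u-x)\,du\leq Ct_0^M\,,
\]
which is \eqref{eq-vol}.

Finally, let $\nu\neq\nu'$ and $\ell(\nu)\leq\ell(\nu')$. Using \eqref{eq-point} for $\nu'$ and \eqref{eq-vol} for $\nu$, we find $\EE[\vol(X_\nu^+\cap X_{\nu'}^+)\1_{\cE_L}]\lesssim n^{-33/4}t_0^M$. If $X_\nu$ and $X_{\nu'}$ intersect, then $X_\nu^+\cap X_{\nu'}^+$ contains a ball of radius $t_0$. By Markov's inequality, the probability that $\cE_L$ holds and some pair intersects is $\lesssim m^2n^{-33/4}=n^{-1/4}$.
\end{proof}

Fix an interior point $o_q$ of each cluster. With high probability, for all $q$,
\begin{align}
&o_q\notin X_\nu^+&&\text{for all }\nu\,,\label{eq-oq}\\
&\big|\max_{\Omega_q}(\pm z_\nu^0)\big|\geq\zeta&&\text{for all }\nu\text{ with }\ell(\nu)<L\,.\label{eq-nomarg}
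\end{align}
The first statement follows from \eqref{eq-point}. The second fails with probability at most $Cn\zeta$, because of the biases. We have no such statement for the wide layer $L$, where caps of arbitrarily small depth have to be dealt with.

\subsection{Isolated kinks}
We say that $\nu$ {\em crosses} $\Omega_q$ if $\max_{\Omega_q}z_\nu^0>\epsilon$ and $\min_{\Omega_q}z_\nu^0<-\epsilon$.

\begin{lemma}\label{lem-iso}
With high probability, for every $\uZ\in\cU$, and whenever $\nu$ crosses $\Omega_q$, there is a ball $B_{\nu,q}\subset\Omega_q$ of radius $n^{-8}$ such that:
\begin{enumerate}
\item[(a)] $z_\nu$ is affine on $B_{\nu,q}$, vanishes at its center, and satisfies $|\nabla z_\nu|\geq\phi/2$ there;
\item[(b)] $z_{\nu'}$ is affine and has no zero on $B_{\nu,q}$, if $\nu'\neq\nu$ and $\ell(\nu')\leq\ell(\nu)$;
\item[(c)] $B_{\nu,q}\cap X_{\nu'}=\emptyset$, if $\ell(\nu')>\ell(\nu)$.
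\end{enumerate}
\end{lemma}

\begin{proof}
{\em Step 1: The initial kink is not too small.}
Let $\varrho:=\epsilon/\log^2n$, and let $\Omega_q(\varrho)$ consist of the points of $\Omega_q$ at distance at least $\varrho$ from the boundary. Define
\[
Z:=\{x\in\Omega_q(\varrho)\,:\,|z_\nu^0(x)|\leq n^{-3/2}\}\,.
\]
Since $\Omega_q$ is connected with $C^2$ boundary, each of its points lies within $2\varrho$ of $\Omega_q(2\varrho)$, and any two points of $\Omega_q(2\varrho)$ are joined inside this set by a curve of length at most $C$. Hence, on $\cE_{\ell(\nu)}$, there is such a curve $\gamma$ for which $z_\nu^0$ passes from above $\epsilon/2$ to below $-\epsilon/2$ along every translate $\gamma+u$, $|u|\leq\varrho$. Each translate spends an arc length of at least $n^{-3/2}/\log n$ in $Z$. Integrating over $u$, we obtain
\begin{equation}\label{eq-Z}
\vol(Z)\gtrsim n^{-3/2}\epsilon^M\,.
\end{equation}

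{\em Step 2: A point of transversality.}
Call $x$ {\em degenerate} for $\nu$ if, for some $\nu'$ as in (b), the $2\times M$ matrix with rows $v_\nu(x)$ and $v_{\nu'}(x)$ has a singular value below $\phi$. In that case, one of the rows lies within $\sqrt2\,\phi$ of the span of the other. By Lemma \ref{lem-pat}(a), applied twice, the law of this pair, restricted to $\cE_{\ell(\nu)-1}$, has a density bounded by $Ce^{-c|\cdot|^2}$. Thus, the probability that $\cE_{\ell(\nu)-1}$ holds and a given $x$ is degenerate is at most $Cm\phi^{M-1}$.

This event does not depend on the bias of $\nu$. The expected volume of the degenerate part of $Z$, on $\cE_{\ell(\nu)-1}$, is therefore at most $Cn^{-3/2}m\phi^{M-1}$. By Markov's inequality and \eqref{eq-Z}, the probability that $\cE_L$ holds and half of $Z$ is degenerate for some crossing pair $(\nu,q)$ is
\[
\lesssim m^2\phi^{M-1}\epsilon^{-M}=n^{(76-M)/9}\,,
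\]
which tends to zero. We choose $x_{\nu,q}$ uniformly at random in the nondegenerate part of $Z$, independently of the layers above $\ell(\nu)$. By \eqref{eq-point} and a union bound over at most $Cn^5$ choices, with high probability $x_{\nu,q}\notin X_{\nu'}^+$ whenever $\ell(\nu')>\ell(\nu)$.

{\em Step 3: Perturbation.}
Let $\uZ\in\cU$ and $x:=x_{\nu,q}$. The ball $B(x,1/n)$ lies in $\Omega_q$, and avoids the sets in (c). On this ball, \eqref{eq-lin} shows that each $z_{\nu'}$ differs from the linear function with gradient $v_{\nu'}(x)$ by a function with Lipschitz constant $\lesssim n^{-1/2}$, which is $o(\phi)$. Also, $|z_\nu(x)|\lesssim n^{-3/2}$, which is $o(\phi/n)$, and $|v_\nu(x)|\geq\phi$.

Hence, for all $u\perp v_\nu(x)$ with $|u|\leq\frac1{4n}$, the values of $z_\nu$ at the two points $x+u\pm\frac{v_\nu(x)}{4n|v_\nu(x)|}$ have opposite signs and modulus at least $\frac\phi{8n}$. For all small $\eta>0$, the set
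\[
Z_\eta:=\{x'\in B(x,\tfrac1{2n})\,:\,|z_\nu(x')|\leq\eta\}
\]
therefore has volume $\gtrsim\eta\,n^{-(M-1)}$.

Let $\nu'$ be as in (b). On every $2$-plane parallel to $v_\nu(x)$ and $v_{\nu'}(x)$, the map $(z_\nu,z_{\nu'})$ multiplies distances within $B(x,1/n)$ by at least $\phi/2$. The subset of $Z_\eta$ on which $|z_{\nu'}|\leq n^{-7}$ thus has volume at most $C\eta\,n^{-7}\phi^{-2}n^{-(M-2)}$. Together, these subsets fill a fraction $\lesssim m\,n^{-6}\phi^{-2}=n^{-10/9}$ of $Z_\eta$.

Letting $\eta\to0$, we find by compactness a point $x_*\in B(x,\frac1{2n})$ with $z_\nu(x_*)=0$ and $|z_{\nu'}(x_*)|\geq n^{-7}$ for all $\nu'$ as in (b). By the Lipschitz bound, none of these $z_{\nu'}$ vanishes on $B_{\nu,q}:=B(x_*,n^{-8})$. All preactivations in the first $\ell(\nu)$ layers are therefore affine on this ball, and $|\nabla z_\nu|\geq\phi/2$ by \eqref{eq-lin}.
\end{proof}

\section{Proof of Theorem \ref{thm-main}}

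We fix an initial point $\uZ_0$ for which all conclusions of Sections \ref{sec-general} and \ref{sec-geom} hold. Let $\uZ\in\cU$, and let the training inputs be $\kappa$-regular with $N\geq n^{18M}$, so that \eqref{eq-R1} applies to all radii $t\in[n^{-9},1]$. The letter $\Lambda$ denotes a factor $n^C$, which may change from line to line. Its exponent does not depend on $\uZ$, on $N$, or on the training inputs.

\subsection{Decomposition of the residual}
If $\nu$ does not cross $\Omega_q$, choose a sign $\tau_{\nu,q}$ such that $\tau_{\nu,q}z_\nu^0\geq-\epsilon$ on $\Omega_q$. Otherwise, put $\tau_{\nu,q}:=1$. Define
\[
k_{\nu,q}:=\1_{\Omega_q}\,\sigma(-\tau_{\nu,q}z_\nu)\,,\qquad\Gamma_{\nu,q}:=\{x\in\Omega_q\,:\,\tau_{\nu,q}z_\nu(x)\leq0\}\,.
\]
Then, $k_{\nu,q}$ vanishes outside $\Gamma_{\nu,q}$, and
\begin{equation}\label{eq-split}
\sigma(z_\nu)=\tfrac12(1+\tau_{\nu,q})\,z_\nu+k_{\nu,q}\qquad\text{on }\Omega_q\,.
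\end{equation}
If $\nu$ does not cross $\Omega_q$, we call $\Gamma_{\nu,q}$ a {\em cap}. In that case, \eqref{eq-close} implies $\Gamma_{\nu,q}\subset X_\nu$. By Lemma \ref{lem-ext}, caps of different neurons are disjoint.

Let $\cI$ be the set of neurons in the layer $L$ that cross no cluster. For $i$ in the layer $L$, put $k_i:=\sum_qk_{i,q}$ and $\Gamma_i:=\bigcup_q\Gamma_{i,q}$.

We call a scalar function on $\Omega$ {\em representable} if it equals $w\cdot x^{(L)}$ with $|w|\leq\Lambda$. By \eqref{eq-EF}, the components of $\1_{\Omega_q}h_\ell$ are representable for $0\leq\ell<L$. Hence, so are all $\1_{\Omega_q}z_\nu$. By \eqref{eq-split}, the same holds for all $k_{\nu,q}$ with $\ell(\nu)<L$, and for all $k_i$.

\begin{lemma}\label{lem-dec}
On $\Omega$,
\begin{equation}\label{eq-dec}
r=r_0+\sum_{i\in\cI}a_ik_i\,,\qquad r_0=V_0\,x^{(L)}\,,\qquad|V_0|+\sup_\Omega|r_0|\leq\Lambda\|r\|\,.
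\end{equation}
Moreover, $|a_i|\leq\Lambda\|r\|$ for $i\notin\cI$, and $|a_i|\,\|k_i\|\leq\Lambda\|r\|$ for $i\in\cI$.
\end{lemma}

\begin{proof}
We first note that if $u$ is affine, $t=n^{-8}/2$ and $B(x,t)\subset\Omega$, then
\begin{equation}\label{eq-aff}
|u(x)|+|\nabla u|\leq\Lambda\,\|\1_{B(x,t)}u\|\,.
\end{equation}
Indeed, a scalar affine function has modulus at least $|u(x)|+t|\nabla u|/4$ on some ball of radius $t/4$ inside $B(x,t)$, and \eqref{eq-R1} applies to that ball.

Substituting \eqref{eq-split} into the network, from the layer $L$ down to the first, gives
\begin{equation}\label{eq-expand}
r=u_q+\sum_\nu c_{\nu,q}\,k_{\nu,q}\qquad\text{on }\Omega_q\,,
\end{equation}
where $u_q$ is affine, $c_{\nu,q}\in\R^Q$, and $c_{i,q}=a_i$ in the layer $L$.

We claim that $|c_{\nu,q}|\leq\Lambda\|r\|$ if $\nu$ crosses $\Omega_q$, and argue by downward induction on $\ell(\nu)$. Consider \eqref{eq-expand} on the ball $B_{\nu,q}$ of Lemma \ref{lem-iso}. The terms from crossing neurons in higher layers are bounded pointwise by $\Lambda\|r\|$, by the induction hypothesis. The other terms from higher layers vanish, by part (c) of that lemma. All remaining terms except that of $\nu$ are affine, by part (b). Thus, for some affine $u$,
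\[
\|\1_{B_{\nu,q}}(u+c_{\nu,q}k_{\nu,q})\|\leq\Lambda\|r\|\,.
\]
The function $u+c_{\nu,q}k_{\nu,q}$ is affine on each of the two half balls determined by $z_\nu$, and its two gradients differ by $\pm c_{\nu,q}\otimes\nabla z_\nu$. Applying \eqref{eq-aff} in each half ball, and using $|\nabla z_\nu|\geq\phi/2$, proves the claim. The induction has $L$ steps, so the factor remains polynomial in $n$.

By \eqref{eq-oq}, the terms from non-crossing neurons vanish on $B(o_q,n^{-8})$. Hence, \eqref{eq-aff} bounds the coefficients of $u_q$ by $\Lambda\|r\|$. The sum of the non-crossing terms in \eqref{eq-expand} therefore has norm at most $\Lambda\|r\|$. Since caps are disjoint, each of these terms satisfies $|c_{\nu,q}|\,\|k_{\nu,q}\|\leq\Lambda\|r\|$.

Suppose that $\ell(\nu)<L$, and that $\nu$ does not cross $\Omega_q$. By \eqref{eq-nomarg} and \eqref{eq-close}, either $k_{\nu,q}$ vanishes identically, or its maximum is at least $\zeta/2$. In the second case, $k_{\nu,q}\geq\zeta/4$ on $\Omega\cap B(x,n^{-2})$ for some $x\in\Omega_q$. Then, \eqref{eq-R1} gives $\|k_{\nu,q}\|\geq1/\Lambda$, so that $|c_{\nu,q}|\leq\Lambda\|r\|$.

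We have shown that $r_0:=r-\sum_{i\in\cI}a_ik_i$ is a linear combination of $O(m)$ representable functions, with coefficients bounded by $\Lambda\|r\|$. Since $|x^{(L)}|\leq C\sqrt m$, this proves \eqref{eq-dec}.
\end{proof}

\subsection{Estimates for a single cap}
The next lemma is uniform in $N$, and covers caps that contain only a few training inputs.

\begin{lemma}\label{lem-cap}
Let $i\in\cI$, and assume that $t_i:=\max_jk_i(x_j)>0$. Then,
\begin{align}
t_i&\leq\Lambda\,\|k_i\|^{1/(M+1)}\,,\label{eq-cap1}\\
\mu(\Gamma_i)\,\|k_i\|&\leq\Lambda\,\big(\sqrt{t_i}+N^{-1/6}\big)\,\|k_i\|_1\,.\label{eq-cap2}
\end{align}
\end{lemma}

\begin{proof}
Let $x_j$ attain the maximum, and put $u:=t_i/(4\log n)$. Since $t_i\leq2\epsilon$, the ball $B(x_j,u)$ meets only one cluster, and $k_i\geq t_i/2$ on $\Omega\cap B(x_j,u)$. If $u\geq N^{-1/(2M)}$, this ball has measure at least $\kappa u^M$. Otherwise, it has measure at least $1/N\geq u^{2M}$. In both cases, $\|k_i\|^2\geq\kappa\,u^{2M}t_i^2/4$, which gives \eqref{eq-cap1}.

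By Lemma \ref{lem-pat} and \eqref{eq-gradclose}, the set $\{x\in B:|z_i(x)|\leq t\}$ is covered by at most $C\zeta^{-M}$ slabs $\{|z_i^S|\leq t\}$, each of width at most $4n^{7/5}t$. By \eqref{eq-R2}, its measure is at most $\Lambda(t+N^{-2/3})$. Let $\bar k:=\|k_i\|_1/\mu(\Gamma_i)$ be the mean of $k_i=|z_i|$ on $\Gamma_i$. Markov's inequality gives
\[
\mu(\Gamma_i)\leq2\,\mu\big(|z_i|\leq2\bar k\big)\leq\Lambda\,(\bar k+N^{-2/3})\,.
\]
If $\bar k\geq N^{-2/3}$, then $\|k_i\|^2\leq t_i\,\mu(\Gamma_i)\,\bar k\leq\Lambda\,t_i\,\bar k^2$. Otherwise,
\[
\|k_i\|\leq\sqrt N\,\|k_i\|_1=\sqrt N\,\mu(\Gamma_i)\,\bar k\leq\Lambda\,N^{-1/6}\,\bar k\,.
\]
Multiplying either bound on $\|k_i\|$ by $\mu(\Gamma_i)$ gives \eqref{eq-cap2}.
\end{proof}

\subsection{The {\L}ojasiewicz inequality}

\begin{proposition}\label{prp-loj}
Let $\beta:=1/(M+2)$. There is a constant $\alpha_0$ such that for all $N\geq n^{\alpha_0}$, all $\kappa$-regular training inputs, all $\uZ\in\cU$, and all $\xi\in\partial\cC[\uZ]$,
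\begin{equation}\label{eq-loj}
\cC[\uZ]^{1-\beta/2}\leq n^{\alpha_0}\,|\xi|\,.
\end{equation}
\end{proposition}

\begin{proof}
We have to bound $\|r\|^{2-\beta}$ by a power of $n$ times $|\xi|$. On $\cU$, we have $|a_i|\leq1$ and $|V|\leq1$, so that $\|r\|^2\leq|\xi|$ by \eqref{eq-euler}. We may therefore assume that $0<\|r\|\leq n^{-\alpha_1}$, for a constant $\alpha_1>0$ chosen below. The factors $\Lambda$ in the rest of the proof do not depend on $\alpha_1$.

If $\langle r,r_0\rangle\geq\frac12\|r\|^2$, then \eqref{eq-xi-out} and \eqref{eq-dec} give $\|r\|\leq\Lambda|\xi|$, and we are done. Otherwise, some $i\in\cI$ satisfies $\langle r,a_ik_i\rangle\geq\|r\|^2/(2m)$. By the Cauchy--Schwarz inequality, and by \eqref{eq-xi-out} applied to the representable function $k_i$,
\begin{equation}\label{eq-two}
\|r\|\leq2m\,|a_i|\,\|k_i\|\,,\qquad\|r\|^2\leq\Lambda\,|a_i|\,|\xi|\,.
\end{equation}
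If $|a_i|\leq\|r\|^\beta$, the second inequality completes the proof. This corresponds to shrinking $a$ in the comparison model.

Assume now that $|a_i|>\|r\|^\beta$. Lemma \ref{lem-dec} gives $\|k_i\|\leq\Lambda\|r\|^{1-\beta}$. Since $1-\beta=(M+1)\beta$, \eqref{eq-cap1} implies
\begin{equation}\label{eq-ti}
t_i\leq\Lambda\,\|r\|^\beta\,.
\end{equation}
In this case, we move the kink out of the data. By Proposition \ref{prp-rep}(b), there is a neuron $\nu$ in the layer $L$ such that $\psi:=z_\nu$ satisfies $1\leq\tau_{i,q}\psi\leq\Lambda$ on $\Omega_q$, for all $q$. Taking $u=g_\nu$ in \eqref{eq-xi-hid}, we find $|\langle r,a_i\sigma_i'\psi\rangle|\leq\Lambda|\xi|$. On the training inputs,
\[
\sigma_i'\,\psi=\sum_q\tfrac12(1+\tau_{i,q})\,\1_{\Omega_q}\psi\;-\;\chi\,|\psi|\,,
\]
where $0\leq\chi\leq\1_{\Gamma_i}$, and $\chi=1$ wherever $k_i>0$. The sum over $q$ is representable. Hence, by \eqref{eq-xi-out},
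\begin{equation}\label{eq-test}
\big|\langle r,\,a_i\,\chi\,|\psi|\rangle\big|\leq\Lambda\,|\xi|\,.
\end{equation}
Since caps are disjoint, $r=r_0+a_ik_i$ on $\Gamma_i$. Using first \eqref{eq-dec}, then \eqref{eq-two}, and then \eqref{eq-cap2} with \eqref{eq-ti}, we obtain
\begin{align*}
\langle r,\,a_i\,\chi\,|\psi|\rangle
&\geq|a_i|^2\|k_i\|_1-\Lambda\,|a_i|\,\|r\|\,\mu(\Gamma_i)\\
&\geq|a_i|^2\big(\|k_i\|_1-\Lambda\,\mu(\Gamma_i)\|k_i\|\big)\\
&\geq|a_i|^2\|k_i\|_1\Big(1-\Lambda\big(\|r\|^{\beta/2}+N^{-1/6}\big)\Big)\,.
\end{align*}
We choose $\alpha_1\geq18M$ so large that the last factor is at least $\frac12$ whenever $\|r\|\leq n^{-\alpha_1}$ and $N\geq n^{\alpha_1}$. Then, $|a_i|^2\|k_i\|_1\leq\Lambda|\xi|$ by \eqref{eq-test}, and
\[
\|r\|^2\leq4m^2|a_i|^2\|k_i\|^2\leq4m^2\,t_i\,|a_i|^2\|k_i\|_1\leq\Lambda\,\|r\|^\beta\,|\xi|\,.
\]
In all cases, \eqref{eq-loj} holds for a sufficiently large $\alpha_0\geq\alpha_1$.
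\end{proof}

\subsection{Convergence of the flow}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $N\geq n^{\alpha_0}$, and let $s_*:=\sup\{s:\lambda(s)<\delta\}$. If the cost vanishes at a finite time, the orbit is constant afterwards, by \eqref{eq-energy}. For a.e. $s<s_*$ with $\cC(s)>0$, \eqref{eq-energy} and \eqref{eq-loj} give
\begin{equation}\label{eq-tail}
|\partial_s\uZ|\leq-\frac{2n^{\alpha_0}}\beta\,\partial_s\big(\cC^{\beta/2}\big)\,,\qquad
\partial_s\cC\leq-n^{-2\alpha_0}\,\cC^{2-\beta}\,.
\end{equation}
Choose a constant $\alpha_2$ with $2\beta^{-1}n^{\alpha_0-\alpha_2\beta/2}\leq n^{-2}$, and split the orbit on $[0,s_*)$ at the level $\cC=n^{-\alpha_2}$. Since $\delta<\rho$, \eqref{eq-length} bounds the length of the part above this level by $Cn^{-2}\sqrt{\log n}$. By \eqref{eq-tail}, the part below it has length at most $n^{-2}$. For large $n$, the sum is less than $\delta/2$, and therefore $s_*=\infty$.

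The orbit thus has length at most $\delta$, and converges to some $\uZ_*\in\cU$. Integrating the second inequality in \eqref{eq-tail} gives
\[
\cC(s)\leq\big((1-\beta)\,n^{-2\alpha_0}s\big)^{-1/(1-\beta)}\,.
\]
This implies \eqref{eq-rate} for a suitable $\alpha\geq\alpha_0$, and $\cC[\uZ_*]=0$. We have proved (i).

We now apply Lemma \ref{lem-dec} at $\uZ_*$, where $\|r\|=0$. If $a_i\neq0$, then $i\in\cI$, and $k_i$ vanishes on all training inputs. That is, $\tau_{i,q}z_i(x_j)\geq0$ for all $x_j\in\Omega_q$, which proves the first assertion in (ii).

For the second, fix distinct points $x,x'\in\Omega_1$. By Lemma \ref{lem-pat}(a), we have $|h^0_{L-1}(x)-h^0_{L-1}(x')|\geq c$, while $|h_{L-1}^0|\leq C$. Conditionally on the first $L-1$ layers, the events $\{z_i^0(x)>1,\ z_i^0(x')<-1\}$ are therefore independent and have probability at least $c$. With high probability, at least $cm$ neurons of the layer $L$ cross $\Omega_1$, and all of these have $a_i=0$ at $\uZ_*$.

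Finally, $r_0$ vanishes on all of $\Omega$ at $\uZ_*$. At a given $x\in\Omega$, at most one term $a_ik_i(x)$ in \eqref{eq-dec} is nonzero. By \eqref{eq-R1}, there is a training input of the same cluster within $N^{-1/(2M)}$ of $x$, and $a_ik_i$ vanishes there. Since $|a_i|\leq\delta$, and $z_i$ is $(2\log n)$-Lipschitz,
\[
|f_{\uZ_*}(x)-y(x)|\leq2\delta\,(\log n)\,N^{-1/(2M)}\leq N^{-1/(2M)}\,.
\]
This proves (iii).
\end{proof}

\end{document}
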